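\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Exact Superlinear Convergence Orders for Regularized Newton Methods with Random Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qian and Pan proved that a $(p+1)$-order regularized proximal Newton method converges with order $\frac{p}{\theta(p+1)}$ on Kurdyka-{\L}ojasiewicz (KL) functions of exponent $\theta<\frac{p}{p+1}$. We ask whether the true order depends on the norm used in the regularizer, and what it is for typical norms. To each subanalytic composite problem we attach, on a bounded region, finitely many rational polar exponents $\vartheta\le\theta$. If the norm is redrawn at random in every iteration, however close to the Euclidean one, then almost surely the method terminates or every sufficiently late step has order exactly $p(1-\vartheta)/\vartheta$ for a polar exponent $\vartheta$, up to doubly logarithmic factors. This holds whichever stationary points of the subproblems are selected, and also for tensor methods. For a fixed norm it fails. We give a problem with a convex objective of exponent $1/2$ on which Euclidean cubic regularization, with globally solved subproblems, has order exactly $4/3$ from an open set of starting points, while random norms give order at least $2$. A second example shows that the almost sure order can be strictly larger than $p(1-\theta)/\theta$.
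\end{abstract}

\noindent{\bf AMS:} 90C26; 65K05; 32B20

\section{Introduction}

For a positive definite $n\times n$ matrix $A$, write $\|h\|_A=\langle h,Ah\rangle^{1/2}$, and let $\|\cdot\|$ be the Euclidean norm. Fix an integer $\ell\ge1$ and a rational number $q\in[\ell,\ell+1]$ with $p:=q-1>0$. We study the composite problem
\begin{equation}\label{prob}
 \min_{x\in\R^n}F(x):=f(x)+g(x)
\end{equation}
under the following standing assumption.

\begin{assumption}\label{ass1}
\begin{description}
\item[(i)] $f:\R^n\to\R$ has a locally Lipschitz $\ell$th derivative;
\item[(ii)] $g:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous, bounded below, and continuous on its domain;
\item[(iii)] the restrictions of $f$ and $g$ to every compact box are globally subanalytic.
\end{description}
\end{assumption}

Part (iii) holds, for example, when $f$ is analytic and $g$ is semialgebraic. Let $f_x$ be the Taylor polynomial of $f$ of degree $\ell$ at $x$. We are concerned with methods that move from $x$ to a stationary point of
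\begin{equation}\label{model}
 F_{x,A}(y):=f_x(y)+g(y)+\frac1q\|y-x\|_A^q .
\end{equation}
The cases $\ell=1$, $\ell=2$ and $\ell\ge3$ give proximal gradient, proximal Newton and tensor methods, and $(\ell,q)=(2,3)$ is cubic regularization (CR). With a line search on the size of $A$, their bounded runs satisfy the conditions of Qian and Pan \cite{QP}, which for $p=1$ are due to Attouch et al.\ \cite{ABS}: for some $a,b>0$,
\begin{description}
\item[H1.] $F(x^{k+1})+a\|x^{k+1}-x^k\|^{p+1}\le F(x^k)$ for all $k$;
\item[H2.] ${\rm dist}(0,\partial F(x^{k+1}))\le b\|x^{k+1}-x^k\|^{p}$ for all $k$;
\item[H3.] $(x^k,F(x^k))$ has a cluster point in the graph of $F$.
\end{description}
Neither these conditions, nor the KL exponent, nor the order of convergence of a given sequence is affected by a change of norm. It is therefore customary to take $A$ to be a multiple of the identity. We ask whether this choice is harmless:

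\begin{center}
\emph{Does the order of convergence depend on the norm in \eqref{model}?\\ If so, what is the order for typical norms?}
\end{center}

\subsection{Main Motivations}

When $F$ has KL exponent $\theta<\frac p{p+1}$, conditions H1--H3 yield the order $\frac{p}{\theta(p+1)}$ \cite{QP}. For CR and $\theta=1/2$ this is $4/3$, the order that Nesterov and Polyak \cite{NP} found for smooth gradient-dominated functions. The method of \cite{QP} accepts any stationary point of the nonconvex subproblem that passes two decrease tests. This matters, since one rarely controls which stationary point a solver returns.

Higher orders are known under further structure. For $g=0$, Yue et al.\ \cite{YZS} obtained quadratic convergence of CR from an error bound, Rebjock and Boumal \cite{RB} showed that near local minimizers this bound is equivalent to the exponent $1/2$, and Li et al.\ \cite{LMZ} treated generalized metric subregularity. For composite problems, Doikov and Nesterov \cite{DN} obtained the order $p(1-\theta)/\theta$ under uniform convexity of degree $1/(1-\theta)$. Liu et al.\ \cite{LPQ} proved quadratic convergence for convex $g$ under an error bound relative to a set of second-order stationary points. Lee and Wright \cite{LW} handled degenerate solutions when $g$ is convex and $\nabla^2f$ is positive semidefinite at the limit. Welzel et al.\ \cite{WLHC} gave sharp orders for tensor methods at locally uniformly convex minimizers, and showed that the choice of model minimizer can degrade the rate.

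These works do not vary the norm, and they do not determine the order on a general nonconvex and nonsmooth instance. Genericity has been exploited by perturbing the objective \cite{DIL}, which changes the solutions, and randomness has been used to globalize Newton's method \cite{HE}. Here the problem stays fixed and only the regularizer is perturbed. We know of no earlier result in which such a perturbation changes the local order.

\subsection{Our Contributions}

\begin{itemize}
\item We partition the critical points in a bounded region into finitely many manifolds, each carrying a finite set of rational \emph{polar exponents} $\vartheta$, none larger than the KL exponent (Theorem \ref{thm-strat}). They are real, nonsmooth and stratified relatives of Teissier's polar invariants \cite{Teissier}; for real polar curves of smooth functions see \cite{Gw,Dutertre}.

\item We keep the line search and the free choice of stationary points of \cite{QP}, and draw a new norm in each iteration. For $\theta<\frac p{p+1}$, almost surely the method terminates or
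\[
 k^{-N}\|x^k-\overline x\|^{p(1-\vartheta_k)/\vartheta_k}\le\|x^{k+1}-\overline x\|\le k^{N}\|x^k-\overline x\|^{p(1-\vartheta_k)/\vartheta_k}
\]
for some $N$ and all large $k$, where each $\vartheta_k$ is a polar exponent at the limit $\overline x$. Moreover, $\overline x$ almost surely avoids any prescribed subanalytic subset of smaller dimension in its manifold (Theorems \ref{thm-exact} and \ref{thm-KL}).

\item We show that the randomness cannot be dropped. In Proposition \ref{ex1} Euclidean CR has order exactly $4/3$, and neither a perturbed starting point nor a perturbed regularization parameter helps. In Proposition \ref{ex2} the almost sure order is exactly $2$ although $p(1-\theta)/\theta=4/3$, so it cannot be obtained from the KL exponent alone.
\end{itemize}

\section{Preliminaries}

We write $\partial F$ for the limiting subdifferential, and call $z$ critical if $0\in\partial F(z)$. The function $F$ has \emph{KL exponent} $\theta$ at $z$ if, for some $C>0$,
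\[
 (F(y)-F(z))^\theta\le C\,{\rm dist}(0,\partial F(y))
\]
whenever $(y,F(y))$ is near $(z,F(z))$ and $F(y)>F(z)$. It is a KL function of exponent $\theta$ if this holds at every critical point. We write $\alpha\asymp\beta$ when $\alpha/\beta$ stays between two positive constants. Symmetric $n\times n$ matrices are identified with points of $\R^d$, $d=n(n+1)/2$.

\emph{Definable} means globally subanalytic. The following facts are standard; see \cite{DM} for D1--D3, and \cite{Pawlucki,Valette} for D4.
\begin{description}
\item[D1.] First-order formulas in definable sets and rational powers give definable sets. A definable set has a finite cylindrical decomposition into cells, compatible with finitely many given definable sets, on which finitely many given definable maps are analytic. Each cell is connected and is, after a permutation of coordinates, the graph of an analytic map on an open set. In a definable family the number of connected components is bounded.

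\item[D2.] Definable maps do not increase dimension. If all fibers of a definable surjection $S\to S'$ have dimension $j$, then $\dim S=\dim S'+j$. A definable subset of a definable manifold has smaller dimension if and only if it has empty interior, and it is then nowhere dense. We put $\dim\emptyset=-\infty$.

\item[D3.] A definable family of nonempty sets has a definable selection.

\item[D4.] (Puiseux's theorem with parameters) Let $\Xi$ be a definable analytic manifold, $t_0:\Xi\to(0,\infty)$ continuous and definable, and $\varphi(\xi,t)$ a bounded definable map on $\{0<t<t_0(\xi)\}$. There are an integer $\iota\ge1$ and a definable dense open $\Xi'\subset\Xi$ such that $\varphi(\xi,t^\iota)$ extends analytically across $t=0$ near each point of $\Xi'\times\{0\}$.
\end{description}
In D4 we may also remove the zeros of the leading coefficient. Then, on each component of $\Xi'$, either $\varphi$ vanishes for small $t$, or
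\begin{equation}\label{puiseux}
 \varphi(\xi,t)=t^\mu(\varphi_0(\xi)+o(1))
\end{equation}
with $\mu\ge0$ rational and $\varphi_0$ nowhere zero. This expansion is locally uniform in $\xi$ and can be differentiated. In particular, a bounded definable function of $t$ has a limit as $t\downarrow0$, and if the limit is zero, the function is $O(t^\kappa)$ for some $\kappa>0$.

The next lemma is a known consequence of the projection formula of \cite{BDLS}; for the dimension bound see also \cite{DL}.

\begin{lemma}\label{lem-chain}
Let $\Omega$ be a bounded open box. The graph of $\partial F$ over $\Omega$ is definable and has dimension at most $n$. If $(y,w)$ is a definable $C^1$ map from a definable manifold into this graph and $F\circ y$ is $C^1$, then
\begin{equation}\label{chain}
 {\rm d}(F\circ y)=\langle w,{\rm d}y\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Definability follows from D1. By \cite{BDLS}, $\Omega\cap{\rm dom}F$ is a finite union of definable $C^1$ manifolds $M_i$ on which $F$ is $C^1$, and for $y\in M_i$ every $w\in\partial F(y)$ has tangential component $\nabla(F|_{M_i})(y)$. So the graph over $M_i$ lies in a translate of the normal bundle, which has dimension $n$. Also, \eqref{chain} holds on the interior of each $y^{-1}(M_i)$. These interiors have dense union by D2, and continuity finishes the proof.
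\end{proof}

Put $R(x,y):=\nabla f(y)-\nabla f_x(y)$ and $\Psi(A,h):=\|h\|_A^{q-2}Ah$, with $\Psi(A,0)=0$. Then
\begin{equation}\label{submodel}
 \partial F(y)=\partial F_{x,A}(y)+R(x,y)-\Psi(A,y-x).
\end{equation}
On each compact convex set there is $M>0$ such that
\begin{gather}
 |f(y)-f_x(y)|\le M\|y-x\|^{\ell+1},\qquad \|R(x,y)\|\le M\|y-x\|^\ell,\label{taylor1}\\
 \|R(x,y)-R(\tilde x,\tilde y)\|\le M\max\{\|y-x\|,\|\tilde y-\tilde x\|\}^{\ell-1}\big(\|x-\tilde x\|+\|y-\tilde y\|\big).\label{taylor2}
\end{gather}
For smooth $f$, \eqref{taylor2} holds because both partial derivatives of $R$ are at most a constant times $\sup\|D^{\ell+1}f\|\,\|y-x\|^{\ell-1}$. The general case follows by mollification.

\section{Analysis of a Single Step}

\subsection{Polar Exponents}

A \emph{vanishing sequence} at $z$ with \emph{direction} $\omega$ is a sequence $(y^i,w^i)$ such that
\[
 w^i\in\partial F(y^i),\quad y^i\to z,\quad F(z)<F(y^i)\to F(z),\quad 0\ne w^i\to0,\quad w^i/\|w^i\|\to\omega .
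\]
The KL exponent accounts for all vanishing sequences. Polar exponents account only for those with generic direction.

Consider a bounded definable set which, after a permutation of coordinates, is a graph
\[
 Z=\chi(U),\qquad \chi(a)=(a,\zeta(a)),
\]
with $U\subset\R^m$ open and $\zeta$ analytic. A point is the case $m=0$. We split vectors as $y=(y',y'')\in\R^m\times\R^{n-m}$ and measure the deviation from $Z$ by
\[
 \nu(y):=y''-\zeta(y').
\]
The tangent space at $z\in Z$ is $\mathcal T_z=\ker D\nu(z)$. The map $\omega\mapsto\omega''$ is an isomorphism from the normal space $\mathcal N_z$ onto $\R^{n-m}$.

\begin{definition}\label{def-polar}
Let $\Theta\subset\mathbb Q\cap(0,1)$ be finite, possibly empty. We call $(Z,\Theta)$ a polar stratum if $F$ is constant on $Z$, the derivatives of $f$ up to order $\ell$ restrict to analytic maps on $Z$, and the following hold at every $z\in Z$.
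\begin{description}
\item[P1.] The direction of every vanishing sequence at $z$ lies in $\mathcal N_z$.
\item[P2.] There is a definable subset $E_z$ of the unit sphere of $\mathcal N_z$, with $\dim E_z<n-m-1$, such that every vanishing sequence at $z$ with direction outside $E_z$ has a subsequence on which $\|\nu(y^i)\|\asymp\|w^i\|^{(1-\vartheta)/\vartheta}$ for some $\vartheta\in\Theta$.
\end{description}
\end{definition}

\begin{theorem}\label{thm-strat}
The critical points of $F$ in a bounded open box $\Omega$ can be partitioned into finitely many polar strata $(Z,\Theta)$ with the following additional property: for all $z\in Z$ and $\vartheta\in\Theta$, some vanishing sequence at $z$ satisfies $\|w^i\|\asymp(F(y^i)-F(z))^\vartheta$. In particular, $\Theta\subset(0,\theta]$ if $F$ has KL exponent $\theta$ at some point of $Z$.
\end{theorem}

We call the elements of these sets $\Theta$ the \emph{polar exponents}.

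\medskip
\begin{proof}
By descending induction on the dimension, it suffices to partition a definable set $S\subset\Omega$ of critical points in this way up to a definable subset of dimension less than $m:=\dim S$. By D1 we may assume that $S=\chi(U)$ is one cell, on which $F$ and the derivatives of $f$ are analytic. Formula \eqref{chain} with $w=0$ shows that $F$ equals a constant $c$ on $S$. If $m=n$, there is no vanishing sequence at a point of $S$, and we take $\Theta=\emptyset$. Let $m<n$.

\smallskip\noindent
{\bf Step 1: P1 holds outside a set of smaller dimension.} Property P1 is a form of Thom's condition, and we use the classical wing argument (cf.\ \cite{Loi}). There is nothing to prove if $m=0$. Otherwise, suppose that P1 fails at $\chi(a)$ for all $a$ in an open set. By D3 there are definable maps $\omega(a)\notin\mathcal N_{\chi(a)}$ and $(y,w)(a,t)$, $0<t<1$, with $y\in\Omega$, $w\in\partial F(y)$ and
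\[
 \|y-\chi(a)\|<t,\quad 0<F(y)-c<t,\quad 0<\|w\|<t,\quad \big\|w/\|w\|-\omega(a)\big\|<t .
\]
Apply D4, restrict $a$ to a smaller open set and replace $t$ by a power of $t$. Then $y$, $w$ and $F\circ y$ are analytic up to $t=0$, $y(a,0)=\chi(a)$, and $F(y)-c=t^j(\alpha(a)+O(t))$ with $j\ge1$ and $\alpha(a)\ne0$. By \eqref{chain},
\[
 \langle w,\partial_ty\rangle\asymp t^{j-1},\qquad \langle w,\partial_{a_i}y\rangle=O(t^j).
\]
The first relation gives $t^{j-1}=O(\|w\|)$. Dividing the second by $\|w\|$ and letting $t\downarrow0$ gives $\langle\omega(a),\partial_{a_i}\chi(a)\rangle=0$ for all $i$, a contradiction. We remove from $U$ the closure of the set where P1 fails.

\smallskip\noindent
{\bf Step 2: generic directions carry finitely many branches.} Let $\Sigma$ be the unit sphere of $\R^{n-m}$, and let
\[
 G:=\{(y,w)\mid y\in\Omega,\ y'\in U,\ w\in\partial F(y),\ 0<F(y)-c<1,\ \|w\|<1,\ w''\ne0\}.
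\]
Map $G$ into $U\times\Sigma\times(0,1)$ by $(y,w)\mapsto(a,u,\lambda)$, where $a=y'$ and $w''=\lambda u$. The target has dimension $n$, and $\dim G\le n$ by Lemma \ref{lem-chain}. By D1 and D2, outside a set of dimension less than $n$ the fibers are finite and of bounded cardinality.

Take a cylindrical decomposition of the target, with $\lambda$ as the last coordinate, such that the cardinality is constant on cells. Over a base cell that is open in $U\times\Sigma$, the lowest band $0<\lambda<\lambda_0(a,u)$ has dimension $n$, so the fibers over it are finite. Ordering them lexicographically, we see that they consist of the values of finitely many definable maps $(y,w)(a,u,\lambda)$, which we call branches. For each branch put
\[
 v:=\nu(y),\qquad V:=F(y)-c-\langle w'',v\rangle .
\]
Apply D4 and \eqref{puiseux} to the maps $(y,w)$, $(v,F(y)-c)$ and $V$ of every branch. We obtain a closed definable subset $\Xi_0$ of $U\times\Sigma$ with $\dim\Xi_0<n-1$, containing the base cells that are not open, such that these expansions hold on each of the finitely many components of its complement. On such a component, $(v,F(y)-c)$ either tends to zero as $\lambda\downarrow0$, or stays away from zero locally uniformly in $(a,u)$. In the first case we call the branch vanishing.

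On a vanishing branch, $y=(a,\zeta(a)+v)$ and \eqref{chain} give
\begin{equation}\label{legendre}
 {\rm d}V=\langle w'+D\zeta(a)^{\top}w'',{\rm d}a\rangle-\langle v,{\rm d}w''\rangle .
\end{equation}
Thus $v=-\nabla_{w''}V$ and $F(y)-c=V-\lambda\,\partial_\lambda V$. Since $F(y)>c$, the function $V$ does not vanish identically. Hence $V=\lambda^\mu(V_0(a,u)+o(1))$ with $V_0$ nowhere zero, and $\mu>0$ because $V\to0$. The radial part of $\nabla_{w''}V$ is $\mu\lambda^{\mu-1}(V_0+o(1))$, and its spherical part is $O(\lambda^{\mu-1})$. So $\|v\|\asymp\lambda^{\mu-1}$, and $v\to0$ forces $\mu>1$. Also $F(y)-c=(1-\mu)\lambda^\mu(V_0+o(1))$. With the exponent $\vartheta:=1/\mu$ of the branch, we get
\begin{equation}\label{branch}
 \|\nu(y)\|\asymp\lambda^{(1-\vartheta)/\vartheta},\qquad F(y)-c\asymp\lambda^{1/\vartheta}\qquad(\lambda\downarrow0),
\end{equation}
locally uniformly in $(a,u)$. Moreover, \eqref{legendre} gives $w'=-D\zeta(a)^\top w''+O(\lambda^\mu)$, so $w/\lambda$ has a nonzero limit.

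\smallskip\noindent
{\bf Step 3: P2 holds outside a set of smaller dimension.} By D2, after removing a closed nowhere dense definable subset of $U$, the fiber of $\Xi_0$ over every $a\in U$ has dimension less than $n-m-1$. For $z=\chi(a)$, let $E_z$ consist of the unit vectors $\omega\in\mathcal N_z$ with $(a,\omega''/\|\omega''\|)\in\Xi_0$. Let $\Theta_a$ be the set of exponents of the vanishing branches over those components that meet $\{a\}\times\Sigma$. There are finitely many exponents in all, and each belongs to $\Theta_a$ for a definable set of $a$. After one more removal of the same kind, $U$ splits into finitely many definable open sets on which $\Theta_a$ is constant.

Take a vanishing sequence at $z$ with direction $\omega\notin E_z$. By P1, $\omega''\neq0$. So the sequence eventually lies in $G$, and its image $(a^i,u^i,\lambda^i)$ satisfies $\lambda^i\asymp\|w^i\|$ and $(a^i,u^i)\to(a,\omega''/\|\omega''\|)\notin\Xi_0$. A subsequence therefore lies on a single branch, which must be vanishing, and \eqref{branch} gives P2 with $\Theta=\Theta_a$.

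Finally, let $\vartheta\in\Theta_a$. Fix $(a,u)$ under a vanishing branch with this exponent and let $\lambda\downarrow0$. This gives a vanishing sequence at $z$ with $\|w\|\asymp\lambda\asymp(F(y)-c)^\vartheta$. A KL inequality with exponent $\theta$ at $z$ then forces $\vartheta\le\theta$.
\end{proof}

\subsection{Exceptional Norms}

Fix a polar stratum $(Z,\Theta)$ of dimension $m<n$ on which $F=c$, a compact definable set $K\subset Z$, and a compact definable set $\mathcal A$ of positive definite matrices. Let $\ve>0$ be small and ${\rm dist}(x,K)\le\ve$. Consider a step from $x$ to $y$, of length $s=\|y-x\|$, that is nearly stationary and lands close to $Z$:
\begin{equation}\label{landing}
 0<s\le\ve,\quad {\rm dist}(0,\partial F_{x,A}(y))\le\ve s^p,\quad 0<F(y)-c\le\ve,\quad \|\nu(y)\|\le\ve s .
\end{equation}
We show that for most $A$, every such step satisfies
\begin{equation}\label{good}
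 \ve s\le\|\nu(x)\|\quad{\rm and}\quad \ve s^{p(1-\vartheta)/\vartheta}\le\|\nu(y)\|\le\ve^{-1}s^{p(1-\vartheta)/\vartheta}\ \ \text{for some }\vartheta\in\Theta .
\end{equation}
The first inequality says that the step does not slide along $Z$, and the others say how close to $Z$ it lands. Let $\mathcal B(x,\ve)$ be the set of $A\in\mathcal A$ for which some $y$ satisfies \eqref{landing} but not \eqref{good}. Put $\mathcal B(x,\ve)=\emptyset$ if ${\rm dist}(x,K)>\ve$. These sets form a definable family.

\begin{theorem}\label{thm-bad}
There are $C,\kappa>0$ such that ${\rm vol}\,\mathcal B(x,\ve)\le C\ve^\kappa$ for all $x$ and all small $\ve$.
\end{theorem}
\begin{proof}
Let $\rho(\ve)$ be the supremum, over all $x$, of the side lengths of coordinate cubes of $\R^d$ contained in $\mathcal B(x,\ve)$, and zero if there are none. This function is bounded and definable. The main task is to prove that $\rho(\ve)\to0$.

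Suppose that its limit is positive. Choose definably a point $x(\ve)$ and a cube of fixed size in $\mathcal B(x(\ve),\ve)$. The centers of the cubes converge, and $x(\ve)\to z\in K$. Hence a fixed open cube $O$ lies in $\mathcal B(x(\ve),\ve)$ for all small $\ve$. By D3 and \eqref{submodel}, for $A\in O$ we can choose definably a point $y=y(A,\ve)$ that satisfies \eqref{landing} but not \eqref{good}, and $w=w(A,\ve)\in\partial F(y)$ with
\[
 \|w-R(x(\ve),y)+\Psi(A,y-x(\ve))\|\le\ve s^p .
\]
By \eqref{puiseux}, after shrinking $O$,
\[
 y(A,\ve)-x(\ve)=\sigma\,(h(A)+o(1)),\qquad \sigma:=\ve^\mu\to0,\quad h(A)\ne0,
\]
where $\mu$ does not depend on $A$. Since $p\le\ell$, \eqref{taylor1} shows that the limit
\[
 e(h):=\lim_{\ve\downarrow0}\sigma^{-p}R\big(x(\ve),x(\ve)+\sigma h\big)
\]
exists for each $h\in\R^n$. The map $e$ is definable and does not depend on $A$. By \eqref{taylor2},
\begin{equation}\label{limit-eq}
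 \sigma^{-p}w(A,\ve)\to\omega(A):=e(h(A))-\Psi(A,h(A)).
\end{equation}
If $\omega(A)\ne0$, then any sequence $\ve_i\downarrow0$ gives a vanishing sequence at $z$ with $\|w\|\asymp s^p$. So P1 yields $\omega(A)\in\mathcal N_z$ for all $A\in O$. Moreover $\nu(y)=o(\sigma)$, and hence
\[
 \nu_0:=\lim_{\ve\downarrow0}\sigma^{-1}\nu(x(\ve))=-D\nu(z)h(A)\qquad\text{for all }A\in O.
\]

We claim that there is a definable set $P\subset(\R^n\setminus\{0\})\times\R^n$ with $\dim P\le n-1$ such that every $A\in O$ satisfies
\begin{equation}\label{incidence}
 \Psi(A,h)=e(h)-\omega\quad\text{for some }(h,\omega)\in P .
\end{equation}

\noindent
{\bf Case 1: $\nu_0\ne0$.} For each $A\in O$, the first inequality in \eqref{good} holds for small $\ve$. If $\omega(A)$ were nonzero with direction outside $E_z$, then by P2 the rest of \eqref{good} would hold for some arbitrarily small $\ve$, contrary to the choice of $y$. So $\omega(A)$ lies in the cone $W:=\{0\}\cup\R_+E_z$, which has dimension at most $n-m-1$. The affine space $H:=\{h\mid D\nu(z)h=-\nu_0\}$ has dimension $m$ and does not contain $0$. By \eqref{limit-eq}, we can take $P=H\times W$.

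\smallskip\noindent
{\bf Case 2: $\nu_0=0$.} Now $h(A)\in\mathcal T_z\setminus\{0\}$, so $m\ge1$. We show that $e$ is positively homogeneous of degree $p$ on $\mathcal T_z$. If $p<\ell$, then $e=0$. Let $p=\ell$, $h\in\mathcal T_z$ and $a=x(\ve)'$. Then $x(\ve)=\chi(a)+o(\sigma)$ and $x(\ve)+\sigma h=\chi(a+\sigma h')+o(\sigma)$, so by \eqref{taylor2},
\[
 e(h)=\lim_{\ve\downarrow0}\sigma^{-\ell}R\big(\chi(a),\chi(a+\sigma h')\big).
\]
By Definition \ref{def-polar}, the map $(a,b)\mapsto R(\chi(a),\chi(a+b))$ is analytic near $(z',0)$, and it is $O(\|b\|^\ell)$. Hence it equals $Q_a(b)+O(\|b\|^{\ell+1})$, where $Q_a$ is homogeneous of degree $\ell$ and continuous in $a$. This gives $e(h)=Q_{z'}(h')$, as required. Since $\Psi(A,\cdot)$ is also homogeneous of degree $p$, we may normalize $h(A)$ in \eqref{limit-eq}. So we can take $P=\{h\in\mathcal T_z\mid\|h\|=1\}\times\mathcal N_z$, which has dimension $n-1$.

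\smallskip
This proves the claim. For $h\ne0$ we have $\langle\Psi(A,h),h\rangle=\|h\|_A^q$, so $\Psi(A,h)$ determines $Ah$. The linear map $A\mapsto Ah$ on symmetric matrices is onto $\R^n$. Hence, for each $(h,\omega)\in P$, the solutions $A$ of the equation in \eqref{incidence} form a set of dimension at most $d-n$. By D2, $\dim O\le(n-1)+(d-n)<d$, which is absurd. Thus $\rho(\ve)\to0$, and by D4 there is $\kappa>0$ with $\rho(\ve)<\ve^\kappa$ for small $\ve$.

It remains to pass from cubes to volume, which is an elementary case of the estimates in \cite{YC}. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\R^d$, and put
\[
 \mathcal B_0:=\mathcal B(x,\ve),\qquad \mathcal B_i:=\{A\mid A+[0,\ve^\kappa]\mathbf e_i\subset\mathcal B_{i-1}\},
\]
where we take $\kappa$ rational. By D1, each line parallel to $\mathbf e_i$ meets $\mathcal B_{i-1}$ in a uniformly bounded number of intervals. Since $\mathcal A$ is bounded, Fubini's theorem gives ${\rm vol}(\mathcal B_{i-1}\setminus\mathcal B_i)=O(\ve^\kappa)$ uniformly in $x$. Finally $\mathcal B_d=\emptyset$, because $\mathcal B_0$ contains no cube of side $\ve^\kappa$. Summing over $i$ completes the proof.
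\end{proof}

\section{A $q$-order Regularized Method with Random Norms}

For $\ell=2$, $B_k=I$ and exact stationary points, the following method is the one proposed in \cite{QP}.

\medskip\noindent
{\bf Algorithm 1.} Fix $0<L_{\min}\le L_{\max}$, $\tau>1$, $\delta\in(0,1)$, $\eta>0$, a compact set $\mathcal M$ of positive definite matrices, and $x^0\in{\rm dom}\,g$. For $k=0,1,\dots$, stop if $x^k$ is critical, and otherwise proceed as follows.
\begin{enumerate}
\item Choose $L_{k,0}\in[L_{\min},L_{\max}]$, and then $B_k\in\mathcal M$. Put $A_{k,j}:=(\tau^jL_{k,0})^{2/q}B_k$.
\item For $j=0,1,\dots$, with $A=A_{k,j}$:
\begin{enumerate}
\item Pick any $y$ with $F_{x^k,A}(y)\le F(x^k)$ and ${\rm dist}(0,\partial F_{x^k,A}(y))\le\|y-x^k\|^{p+\eta}$. If there is none, pass to the next $j$.
\item If $F(y)\le F(x^k)-\frac\delta q\|y-x^k\|_A^q$, set $x^{k+1}=y$ and $j_k=j$, and leave the loop.
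\end{enumerate}
\end{enumerate}

\begin{assumption}\label{ass2}
All choices in Algorithm 1 are measurable. Each $B_k$ is independent of $(x^k,L_{k,0})$ and has a Lebesgue density on $\R^d$, bounded uniformly in $k$.
\end{assumption}

\begin{remark}
One may draw $B_k$ uniformly from an arbitrarily small fixed ball around $I$. The point $y$ in step (2a) may be picked by an adversary who knows $B_k$ and the whole past.
\end{remark}

The next lemma adapts \cite[Lemmas 4.1 and 4.2]{QP} to this setting.

\begin{lemma}\label{lem-alg}
The inner loop is finite, and $F(x^{k+1})<F(x^k)$. On a bounded infinite run, $\{j_k\}$ is bounded and H1--H3 hold.
\end{lemma}
\begin{proof}
Let $x$ range over a bounded subset of $\{F\le F(x^0)\}$. Let $A=L^{2/q}B$ with $B\in\mathcal M$, and put $h=y-x$. Since $q\ge\ell$ and $g$ is bounded below,
\[
 F_{x,A}(y)-F(x)\ge c_1L\|h\|^q-c_2(1+\|h\|^q)
\]
with constants $c_1,c_2>0$. So for $L$ above a uniform threshold the model has a minimizer, which is admissible in step (2a), and every admissible $y$ has $\|h\|\le1$. By \eqref{taylor1} and $q\le\ell+1$, such a point satisfies $F(y)\le F(x)-\frac1q\|h\|_A^q+M\|h\|^q$. It is therefore accepted once $L$ exceeds another uniform threshold.

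An accepted point differs from $x^k$, since otherwise step (2a) would make $x^k$ critical. Step (2b) now gives the strict decrease and H1. Condition H2 follows from \eqref{submodel}, \eqref{taylor1} and the bound on $j_k$. Cluster points lie in ${\rm dom}F$ by lower semicontinuity, so H3 follows from Assumption \ref{ass1}(ii).
\end{proof}

We say that an infinite run converges \emph{rapidly} to $\overline x$ if $r_k:=\|x^k-\overline x\|$ satisfies $r_{k+1}/r_k=O(k^{-N})$ for every $N$. Convergence of any Q-order greater than one is rapid. The main theorem places no restriction on the KL exponent.

\begin{theorem}\label{thm-exact}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, and let $(Z,\Theta)$ be a polar stratum.
\begin{description}
\item[(i)] Almost surely, if the run converges rapidly to a point $\overline x\in Z$, then $\Theta\ne\emptyset$, and there are $N>0$ and $\vartheta_k\in\Theta$, depending on the run, such that
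\begin{equation}\label{exact}
 k^{-N}r_k^{\,p(1-\vartheta_k)/\vartheta_k}\le r_{k+1}\le k^{N}r_k^{\,p(1-\vartheta_k)/\vartheta_k}\quad\text{for all large }k .
\end{equation}
\item[(ii)] If $Y\subset Z$ is definable and $\dim Y<\dim Z$, then almost surely the run does not converge rapidly to a point of $Y$.
\end{description}
\end{theorem}
\begin{proof}
{\bf(i)} An infinite run converging to $\overline x\in Z$ has $F(x^k)>c:=F(\overline x)$ for all $k$, so we may assume $\dim Z<n$. The set $Z$ is a countable union of compact definable sets, and $\{j_k\}$ is bounded on a convergent run. It therefore suffices to fix a compact definable $K\subset Z$ and an integer $J$, and to treat the runs with $\overline x\in K$ and $\sup_kj_k\le J$.

Choose a compact definable set $\mathcal A$ of positive definite matrices that contains every possible $A_{k,j}$ with $j\le J$. Let $\kappa$ be given by Theorem \ref{thm-bad}, and put $\ve_k:=k^{-2/\kappa}$. Given $(x^k,L_{k,0})$, each $A_{k,j}$ with $j\le J$ has a uniformly bounded density. Hence
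\[
 \mathbb P\big(A_{k,j}\in\mathcal B(x^k,\ve_k)\text{ for some }j\le J\big)=O(k^{-2}).
\]
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Fix such an outcome for which the run converges rapidly to $\overline x\in K$ and $\sup_kj_k\le J$.

Put $s_k:=\|x^{k+1}-x^k\|$, so that $s_k/r_k\to1$. The quantities $r_k$ and $s_k^\eta$ decay faster than any power of $k$. So does $\|\nu(x^{k+1})\|/s_k$, because $\|\nu(x^{k+1})\|=O(r_{k+1})$. So does $F(x^{k+1})-c$, because the definable function $t\mapsto\sup\{F(y)-c\mid y\in{\rm dom}F,\ \|y-\overline x\|\le t\}$ tends to zero, and is therefore bounded by a positive power of $t$.

Thus, for large $k$, the step from $x^k$ to $x^{k+1}$ satisfies \eqref{landing} with $\ve=\ve_k$ and $A=A_{k,j_k}\notin\mathcal B(x^k,\ve_k)$. It then satisfies \eqref{good}. The first part of \eqref{good} at iteration $k+1$ and the second part at iteration $k$ give
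\[
 \ve_{k+1}s_{k+1}\le\|\nu(x^{k+1})\|=O(r_{k+1}),\qquad
 \ve_k\le\frac{\|\nu(x^{k+1})\|}{s_k^{\,p(1-\vartheta_k)/\vartheta_k}}\le\ve_k^{-1}
\]
for some $\vartheta_k\in\Theta$. Since $s_k/r_k\to1$, \eqref{exact} follows for any $N>4/\kappa$.

\smallskip\noindent
{\bf(ii)} Decompose $Y$ into cells. At a point $z$ of a cell $Z_1$, the normal space $\mathcal N_z$ of $Z$ is a proper subspace of the normal space of $Z_1$, and it contains the direction of every vanishing sequence. So $(Z_1,\emptyset)$ is a polar stratum, with the unit sphere of $\mathcal N_z$ as $E_z$. Now apply (i).
\end{proof}

\begin{theorem}\label{thm-KL}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, that $\{F\le F(x^0)\}$ is bounded, and that $F$ is a KL function of exponent $\theta\in(0,\frac p{p+1})$. Take the partition of Theorem \ref{thm-strat} for a box containing this level set. Almost surely, Algorithm 1 either stops at a critical point, or converges to a point of a stratum $(Z,\Theta)$ with $\emptyset\ne\Theta\subset(0,\theta]$ and satisfies \eqref{exact}. In the second case:
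\begin{description}
\item[(i)] every cluster point of $\log r_{k+1}/\log r_k$ lies in the finite set $\Gamma:=\{p(1-\vartheta)/\vartheta\mid\vartheta\in\Theta\}$ of rational numbers, and
\[
 \gamma:=\min\Gamma\ \ge\ \frac{p(1-\theta)}{\theta}\ >\ \frac{p}{\theta(p+1)};
\]
\item[(ii)] $r_k\le\exp(-c_0\gamma^k)$ for some $c_0>0$ and all large $k$.
\end{description}
\end{theorem}
\begin{proof}
By \cite[Theorem 3.1]{QP}, a sequence satisfying H1--H3 for a KL function has finite length. So by Lemma \ref{lem-alg} an infinite run converges to some $\overline x$, which is critical by H2 and H3. As in \cite{QP}, conditions H1, H2 and the KL inequality give
\[
 as_k^{p+1}\le F(x^k)-F(\overline x)=O(s_{k-1}^{p/\theta}).
\]
Thus $s_k=O(s_{k-1}^\beta)$ with $\beta=\frac p{\theta(p+1)}>1$. It follows that $r_k/s_k\to1$ and that the convergence is rapid. Theorems \ref{thm-strat} and \ref{thm-exact} now give $\emptyset\ne\Theta\subset(0,\theta]$ and \eqref{exact}.

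Put $u_k:=-\log r_k$. Rapid convergence implies $u_k/\log k\to\infty$, so \eqref{exact} proves (i); the strict inequality there is equivalent to $\theta<\frac p{p+1}$. Also, $u_{k+1}\ge\gamma u_k-N\log k$ for large $k$. Hence for $k\ge k_0$,
\[
 \gamma^{k_0-k}u_k\ge u_{k_0}-N\sum_{j\ge0}\gamma^{-j-1}\log(k_0+j)=u_{k_0}-O(\log k_0).
\]
The right-hand side is positive for large $k_0$, which proves (ii).
\end{proof}

\begin{remark}
{\bf(a)} By (ii), $k=O(\log\log(1/r_k))$, so the factors $k^{\pm N}$ are doubly logarithmic in the error. For CR with $\theta=1/2$, the convergence is almost surely R-quadratic, and Q-superlinear of every order less than $2$. We do not claim that $r_{k+1}/r_k^2$ is bounded.

\noindent
{\bf(b)} The strata and their polar exponents do not depend on the law of the norms, on the line-search parameters, or on the selection of stationary points. The limit need not be isolated or a local minimizer.
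\end{remark}

\section{Comparison with Fixed Norms}

In this section $n=2$, $\ell=2$ and $q=3$, and $\mathbb I_D$ denotes the indicator function of a set $D$. For the first example, let $D=[0,1]^2$ and
\begin{gather*}
 \Pi(x):=(x_2^{4/3}-x_1)_+^2+(x_1^{4/3}-x_2)_+^2,\\
 f(x):=-x_1^3-x_2^3,\qquad g(x):=x_1^3+x_2^3+\Pi(x)+\mathbb I_D(x).
\end{gather*}
Assumption \ref{ass1} holds, and both $g$ and $F=\Pi+\mathbb I_D$ are convex. The solution set has a corner at the origin. We shall see that the Euclidean iterates jump from one side of this corner to the other.

\begin{proposition}\label{ex1}
This $F$ is a KL function of exponent $1/2$. Let $L_{\max}\le1$, and consider the open set
\[
 X_0:=\big\{(t,\,t^{4/3}-\varrho\, t^{3/2})\ \big|\ 0<t<t_0,\ \tfrac34<\varrho<2\big\}.
\]
\begin{description}
\item[(i)] Suppose that $B_k=I$ and that step (2a) returns global minimizers. If $t_0$ is small, then for every $x^0\in X_0$ and every choice of the $L_{k,0}$, the run is infinite, $x^k\to0$, and $\|x^{k+1}\|/\|x^k\|^{4/3}\to1$.
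\item[(ii)] Under Assumption \ref{ass2}, for every $x^0\in D$, almost surely the run stops or $\liminf_k\log r_{k+1}/\log r_k\ge2$.
\end{description}
\end{proposition}
\begin{proof}
On $D$, the first term of $\Pi$ is positive only if $x_1<x_2$, and the second only if $x_2<x_1$. So $\Pi=\phi_+^2$, where $\phi(x):=\max\{x_2^{4/3}-x_1,\,x_1^{4/3}-x_2\}$ is convex. For $\hat x=(\frac12,\frac12)$ we have $c_1:=-\phi(\hat x)>0$. If $x\in D$ and $\phi(x)>0$, the point $x+\frac{\phi(x)}{\phi(x)+c_1}(\hat x-x)$ is a zero of $F$ within distance $\phi(x)/c_1$ of $x$. Convexity gives $F(x)\le\|w\|F(x)^{1/2}/c_1$ for all $w\in\partial F(x)$. This proves the exponent $1/2$, and (ii) follows from Theorem \ref{thm-KL}.

To prove (i), let $x=(t,t^{4/3}-\varrho t^{3/2})\in X_0$ and $L\in[L_{\min},1]$. The estimates below are for $t\downarrow0$ and are uniform in $\varrho$ and $L$. The subproblem is
\[
 \min_{y\in D}\ \Pi(y)+\psi(y-x),\qquad \psi(h):=h_1^3+h_2^3+\frac L3\|h\|^3 .
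\]
Let $y$ be a global minimizer, and put $h=y-x$ and $u=h/t$. Comparison with the point $0$ gives
\[
 u_1^3+\frac L3|u_1|^3+u_2^3\le\psi(u)\le\psi(-x/t)=-1+\frac L3+o(1).
\]
Since $u_1\ge-1$ and $u_2\ge-t^{1/3}$, this forces $u\to(-1,0)$. Hence $y=o(t)$, and
\[
 \partial_1\psi(h)=(3-L+o(1))t^2,\qquad \partial_2\psi(h)=h_2(3h_2+L\|h\|)=(L+o(1))\,t\,h_2 .
\]
With $\alpha:=(y_2^{4/3}-y_1)_+$ and $\tilde\alpha:=(y_1^{4/3}-y_2)_+$, the optimality conditions are
\begin{align}
 -2\alpha+\tfrac83y_1^{1/3}\tilde\alpha+(3-L+o(1))t^2&\ge0,\quad\text{with equality if }y_1>0,\label{kkt1}\\
 \tfrac83y_2^{1/3}\alpha-2\tilde\alpha+(L+o(1))\,t\,(y_2-x_2)&\ge0,\quad\text{with equality if }y_2>0.\label{kkt2}
\end{align}
If $\tilde\alpha>0$, then $y_1>0$ and $\alpha=0$, which contradicts \eqref{kkt1}. So $\tilde\alpha=0$, and \eqref{kkt1} gives $\alpha=O(t^2)$. If $y_2=0$, then $\alpha=0$ and \eqref{kkt2} fails. So \eqref{kkt2} is an equality, and
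\[
 0\le x_2-y_2=O(t\,y_2^{1/3})=O(t^{13/9}),\qquad\text{whence}\quad y_2=(1+o(1))t^{4/3}.
\]
If $y_1=0$, then $\alpha\asymp t^{16/9}$, which contradicts $\alpha=O(t^2)$. So \eqref{kkt1} is also an equality, and
\[
 y_1=y_2^{4/3}-\alpha,\qquad \alpha=\Big(\frac{3-L}2+o(1)\Big)t^2=\Big(\frac{3-L}2+o(1)\Big)y_2^{3/2}.
\]
Since $\frac{3-L}2\in[1,\frac32]$, we get $(y_2,y_1)\in X_0$ when $t_0$ is small. The point $y$ is accepted at $j=0$, because
\[
 F(x)-F(y)=\varrho^2t^3-O(t^4)\ge\big(\tfrac9{16}-o(1)\big)t^3,\qquad \frac{\delta L}3\|h\|^3\le\big(\tfrac13+o(1)\big)t^3 .
\]
The problem is symmetric in the two coordinates, so the argument repeats at every iteration. Finally, $\|y\|=(1+o(1))\|x\|^{4/3}$.
\end{proof}

\begin{remark}
Part (i) shows that the order $4/3$ of \cite{QP} is sharp for the Euclidean method. It also shows that the constant in the order estimate cannot be made arbitrarily small, as is stated in \cite[Theorem 3.2(i)]{QP}; the order itself is unaffected. There is no conflict with the quadratic rate of \cite{LPQ}. Here the origin is the only second-order stationary point in the sense of that paper, so its error bound fails.
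\end{remark}

In the second example, the KL exponent is attained only at a point that random norms avoid.

\begin{proposition}\label{ex2}
Let $f(x)=x_1^2x_2^2$ and $g(x)=|x_1|^{5/2}+\mathbb I_{[-1,1]}(x_2)$. The smallest KL exponent of $F$ is $\theta=3/5$, so that $p(1-\theta)/\theta=4/3$.
\begin{description}
\item[(i)] If $B_k=I$, the subproblems are solved exactly, and $x^0=(t,0)$ with $t>0$, then $r_{k+1}\asymp r_k^{4/3}$.
\item[(ii)] Under Assumption \ref{ass2}, for every $x^0\in{\rm dom}\,g$, almost surely the run stops or $k^{-N}r_k^2\le r_{k+1}\le k^Nr_k^2$ for some $N$ and all large $k$.
\end{description}
\end{proposition}
\begin{proof}
The level sets of $F$ are bounded. For $y_1\ne0$ and $w\in\partial F(y)$,
\[
 |w_1|=\tfrac52|y_1|^{3/2}+2|y_1|y_2^2\ge2F(y)/|y_1|\ge2F(y)^{3/5}.
\]
So the critical set is $\{0\}\times[-1,1]$ and $3/5$ is a KL exponent. The axis $y_2=0$ shows that no smaller exponent works at the origin.

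{\bf(i)} At $x=(t,0)$ we have $f_x(y)=t^2y_2^2$, so the model is strictly convex. Its minimizer has $y_2=0$, $0<y_1<t$ and $\frac52y_1^{3/2}=L_{k,0}(t-y_1)^2$. It is accepted because $f_x(y)=f(y)$. Hence $x^k\to0$ and $r_{k+1}\asymp r_k^{4/3}$.

{\bf(ii)} If $|y_2|<1$, then $|w_2|\le2y_1^2=o(|w_1|)$ as $y_1\to0$. So at a critical point $z$ with $|z_2|<1$, every vanishing sequence has direction $(\pm1,0)$. Hence $(\{0\},\emptyset)$ is a polar stratum, with $E_0=\{(\pm1,0)\}$. If $0<|z_2|<1$, then $\|w\|\asymp|y_1|$ near $z$, so the two open segments are polar strata with $\Theta=\{1/2\}$. At $z=(0,\pm1)$, let $E_z$ consist of the four coordinate directions. Any other direction forces $y_2=z_2$ eventually, and then $\|w\|\asymp|w_1|\asymp\|y-z\|$. So the two endpoints are also polar strata with $\Theta=\{1/2\}$.

Since $3/5<2/3$, every infinite run converges rapidly to a critical point, as in the proof of Theorem \ref{thm-KL}. Theorem \ref{thm-exact}(i), applied to these five strata, gives the result.
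\end{proof}

\section{Conclusions}

The order of convergence of regularized Newton and tensor methods depends on the norms used in the regularizer, which conditions H1--H3 cannot detect. With the Euclidean norm, CR can attain the order $4/3$ of \cite{QP} from an open set of starting points. With norms redrawn at random, the order of each late step on a subanalytic problem is almost surely one of finitely many rational numbers, given by the polar exponents. It is at least $p(1-\theta)/\theta$ and can be larger. The proof uses a fresh norm in every iteration, and we do not know whether a single random norm, drawn once, would suffice.

\begin{thebibliography}{99}
\small

\bibitem{ABS} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Mathematical Programming, 137, 91--129 (2013)

\bibitem{BDLS} Bolte, J., Daniilidis, A., Lewis, A.S., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM Journal on Optimization, 18, 556--572 (2007)

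\bibitem{DN} Doikov, N., Nesterov, Y.: Local convergence of tensor methods. Mathematical Programming, 193, 315--336 (2022)

\bibitem{DM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal, 84, 497--540 (1996)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM Journal on Optimization, 26, 513--534 (2016)

\bibitem{DL} Drusvyatskiy, D., Lewis, A.S.: Semi-algebraic functions have small subdifferentials. Mathematical Programming, 140, 5--29 (2013)

\bibitem{Dutertre} Dutertre, N.: On the topology of non-isolated real singularities. arXiv:1901.06161 (2019)

\bibitem{Gw} Gwo\'zdziewicz, J.: The {\L}ojasiewicz exponent of an analytic function at an isolated zero. Commentarii Mathematici Helvetici, 74, 364--375 (1999)

\bibitem{HE} Huynh, E., Engquist, B.: Convergence of a randomized Newton method in nonconvex optimization. arXiv:2609.10465 (2026)

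\bibitem{LW} Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)

\bibitem{LMZ} Li, G., Mordukhovich, B., Zhu, J.: Generalized metric subregularity with applications to high-order regularized Newton methods. arXiv:2406.13207 (2024)

\bibitem{LPQ} Liu, R., Pan, S., Qian, Y.: An inexact $q$-order regularized proximal Newton method for nonconvex composite optimization. arXiv:2311.06871 (2023)

\bibitem{Loi} Loi, T.L.: Thom stratifications for functions definable in o-minimal structures on $(\R,+,\cdot)$. Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I, 324, 1391--1394 (1997)

\bibitem{NP} Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Mathematical Programming, 108, 177--205 (2006)

\bibitem{Pawlucki} Paw{\l}ucki, W.: Le th\'eor\`eme de Puiseux pour une application sous-analytique. Bulletin of the Polish Academy of Sciences, Mathematics, 32, 555--560 (1984)

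\bibitem{QP} Qian, Y., Pan, S.: A superlinear convergence framework for Kurdyka-{\L}ojasiewicz optimization. arXiv:2210.12449 (2022)

\bibitem{RB} Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)

\bibitem{Teissier} Teissier, B.: Vari\'et\'es polaires I. Invariants polaires des singularit\'es d'hypersurfaces. Inventiones Mathematicae, 40, 267--292 (1977)

\bibitem{Valette} Valette, G.: On subanalytic geometry. arXiv:2507.23622 (2025)

\bibitem{WLHC} Welzel, K., Liu, Y., Hauser, R.A., Cartis, C.: Local convergence of adaptively regularized tensor methods. arXiv:2510.25643 (2025)

\bibitem{YC} Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer (2004)

\bibitem{YZS} Yue, M.C., Zhou, Z., So, A.M.-C.: On the quadratic convergence of the cubic regularization method under a local error bound condition. SIAM Journal on Optimization, 29, 904--932 (2019)

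\end{thebibliography}
\end{document}
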